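# An Exponential Quantum Speedup in the Scenario Complexity of Multi-stage Stochastic Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-stage stochastic programs whose recourse stages have convex quadratic costs and linear equality linking constraints. All coefficients are random, may depend on the entire history, and are available through a simulator. We give a quantum stochastic primal–dual method (Q-SPD) that estimates the expected recourse cost to accuracy $\epsilon$ with $O(R^2/\epsilon)$ simulator calls. Here $R$ bounds the data and the mean-square norm of a primal–dual solution. The bound has no other dependence on the number of stages or the dimension. For a fixed number of first-stage variables, we prove that computing an $\epsilon$-solution has scenario complexity $\Theta(R^2/\epsilon)$ on a quantum computer and $2^{\Theta(R^2/\epsilon)}$ on a classical one. The method uses polynomially many gates and yields a superpolynomial speedup in total work for dynamic mean–variance portfolio selection. It also handles policies with a finite lookback window, for which we show that the problem is BQP-complete. Finally, adding nonnegativity constraints at every stage makes the quantum complexity exponential in the number of stages.

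## 1 Introduction

This paper concerns the $T$-stage stochastic program

$$
\min_{x_1\in X_1}\ f_1(x_1)+v_2(x_1), \tag{1.1}
$$

where $X_1\subset\mathbb R^{n_1}$ is compact and convex, $f_1$ is continuous and convex, and

$$
v_2(u)=\min\Big\{\mathbb E\sum_{t=2}^T\big(\tfrac12x_t^\top Q_tx_t+c_t^\top x_t\big):\ A_tx_t+B_tx_{t-1}=b_t\ (2\le t\le T),\ x_1=u\Big\}. \tag{1.2}
$$

The data $\xi_t=(Q_t,c_t,A_t,B_t,b_t)$ form an arbitrary stochastic process, and the minimum is over nonanticipative policies. Examples include linear–quadratic control with random coefficients, dynamic mean–variance portfolio selection [1], and trading under quadratic transaction costs [2].

Sampling methods for such problems become expensive as $T$ grows. The standard bounds for sample average approximation [3] and dynamic stochastic approximation [4] are of order $\epsilon^{-2(T-1)}$ scenarios. Zhou, Guo, Sun and Deng [5], motivated by quadratic stage costs, attain this order with gradient steps in place of proximal steps. They pose the problem of reducing the dependence on the number of stages, which is our starting point.

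Two recent approaches help in particular regimes. Multilevel Monte Carlo gives the rate $\epsilon^{-2}$ for smooth nested expectations of fixed depth [6]. First-order methods in the policy space avoid the exponential dependence on $T$ when an error $T\epsilon$ is allowed, at a cost exponential in a power of $1/\epsilon$ [7, 8].

A quantum computer that runs the simulator in superposition estimates a single expectation with $O(1/\epsilon)$ calls [9]. The closest extension is due to Sun, Wang and Blanchet [10], who estimate expectations with a constant number $D$ of nestings using $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$ calls. Polynomial speedups have also been proposed for two-stage programs [11] and convex dynamic programs [12], and [13] studies quantum algorithms for large linear–quadratic regulators. We know of no published superpolynomial speedup for multi-stage stochastic programming.

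We show that, in the number of quantum simulator calls, the whole of problem (1.2) costs no more than a single expectation with range $R^2$. Table 1 collects the bounds.

- **Optimal quantum complexity.** Q-SPD needs $O(R^2/\epsilon)$ calls, and no quantum algorithm does better. If the data, decisions and multipliers are bounded at each stage, this is $O(T/\epsilon)$. Strong convexity is not required. The input and output are classical, and no quantum random access memory is used.
- **Provable speedups.** Classical algorithms need $2^{\Theta(R^2/\epsilon)}$ calls on the same class. The instances behind this lower bound have exponentially many variables. For mean–variance portfolio problems of polynomial size, we prove a superpolynomial separation in total work.
- **Limited memory.** If decisions use only a window of recent observations, the same algorithm applies and the problem is BQP-complete. This statement involves no black box.
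- **Inequality constraints.** Our algorithm allows these only at the first stage, so it does not cover the full class of [5]. We prove that no quantum algorithm has polynomial scenario complexity on that class.

**Table 1.** Main results, for fixed $n_1$. In the second row, the number of assets and $R^2/\epsilon$ are polynomial in $N$.

| Model | Quantum | Classical | Theorems |
|---|---|---|---|
| Problem (1.1) | $\Theta(R^2/\epsilon)$ calls | $2^{\Theta(R^2/\epsilon)}$ calls | 2.1, 3.1 |
| Mean–variance portfolio | $N^{O(1)}$ calls and gates | $N^{\Omega(\log N)}$ calls | 3.2 |
| Lookback window | polynomial time | BQP-complete | 4.1 |
| Constraints $x_t\ge0$ added | $2^{\Omega(T)}$ calls | $2^{\Omega(T)}$ calls | 4.2 |

The method does not recurse over stages. As in progressive hedging [14], it writes the optimality conditions using one small matrix per scenario and the projection onto nonanticipative policies. The main observation is that a quantum computer can reflect about the range of this projection without calling the simulator. We then turn the optimal value into an approximate eigenvalue of a bordered primal–dual operator.

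The tools for reading this eigenvalue are known. We use the quantum walk of [15, 16] and an approximate-eigenvector and bisection argument modeled on [9]. Bordering a linear system by one coordinate appears in Dalzell's linear system solver [17]. The ideas behind the lower bounds are credited where they are used.

**Outline of the paper.** Section 2 presents and analyzes Q-SPD. Section 3 treats classical algorithms. Section 4 covers limited memory and inequality constraints, and Section 5 concludes.

### 1.1 Notation and Preliminaries

Vector norms are Euclidean and matrix norms are operator norms. For random vectors, $\langle z,z'\rangle=\mathbb E[z^\top z']$ and $\|z\|_{L^2}^2=\langle z,z\rangle$. Each stage has at most $n$ variables and $n$ constraints.

The *seed* $\omega=(\omega_2,\dots,\omega_T)$ consists of independent uniform bit strings. The data $\xi_t$ are a function of $\omega_{[t]}=(\omega_2,\dots,\omega_t)$. Each $\omega_t$ and each rational data entry has at most $\ell$ bits.

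The decision $x_t$ may depend on the $\omega_s$ with $s$ in a given set $J_t\subseteq\{2,\dots,t\}$. The usual model is *full recall*, $J_t=\{2,\dots,t\}$. In that model, if $\xi_t$ is generated from the earlier data and $\omega_t$, observing the seeds gives the same optimal value as observing the data. Sections 2.1–2.3 allow arbitrary $J_t$. Elsewhere we assume full recall unless stated otherwise.

A *query* evaluates $\xi(\omega)=(\xi_2,\dots,\xi_T)$. A classical algorithm may choose seeds adaptively and at random, which includes conditional sampling. A quantum query is the unitary map $|\omega,a\rangle\mapsto|\omega,a\oplus\xi(\omega)\rangle$, obtained by running the simulator reversibly.

An *$\epsilon$-solution* is a point of $X_1$ whose objective value is within $\epsilon$ of the optimum of (1.1). The *scenario complexity* is the worst-case number of queries needed to find one with probability at least $2/3$.

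## 2 The Q-SPD Algorithm for the Multi-stage Problem

### 2.1 Reformulation in the Scenario Space

Fix $u$. Let $z=(x_2,\dots,x_T,y_2,\dots,y_T)$, where $y_t$ is the multiplier of the stage-$t$ constraint. For each seed define

$$
K(\omega)=\begin{pmatrix}\mathbf Q&\mathbf A^\top\\ \mathbf A&0\end{pmatrix},\qquad
g(\omega)=(c_2,\dots,c_T,\ B_2u-b_2,\,-b_3,\dots,-b_T).
$$

Here $\mathbf Q=\operatorname{diag}(Q_2,\dots,Q_T)$, and $\mathbf A$ has diagonal blocks $A_2,\dots,A_T$ and subdiagonal blocks $B_3,\dots,B_T$. The Lagrangian of (1.2) is $\frac12\langle z,Kz\rangle+\langle g,z\rangle$.

Regard $z$ as an arbitrary function of the whole seed. Let $\Pi$ be the orthogonal projection that replaces $x_t$ by $\mathbb E[x_t\mid\omega_{J_t}]$ and $y_t$ by $\mathbb E[y_t\mid\omega_{[t]}]$. The optimality conditions are

$$
z^*=\Pi z^*,\qquad \Pi(Kz^*+g)=0. \tag{2.1}
$$

**Assumption 2.1.** There are known constants $R\ge R_1\ge0$ such that:

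(i) For every seed, $Q_t\succeq0$ and $\|Q_t\|,\|A_t\|,\|B_t\|\le1$.

(ii) For every seed, $\sum_t(\|c_t\|^2+\|b_t\|^2)\le R^2$. Also $X_1\subseteq\{u:\|u\|\le R_1\}$.

(iii) For every $\|u\|\le R_1$, system (2.1) has a solution with $\|z^*\|_{L^2}\le R$.

The norm bounds in (i) fix the scale. Part (iii) is a mean-square counterpart of the bounds on decisions and multipliers in [5]. The assumption gives $\|K(\omega)\|\le3$ and $\|g(\omega)\|\le2R$.

**Lemma 2.1.** *Under Assumption 2.1, for $\|u\|\le R_1$ we have $v_2(u)=\frac12\langle g,z^*\rangle$ and $|v_2(u)|\le R^2$. On this ball, $v_2$ is a convex quadratic function.*

*Proof.* The stage-$t$ constraint residual is a function of $\omega_{[t]}$, so the $y$-rows of (2.1) say that $x^*$ is feasible. The $x$-rows say that $x^*$ minimizes the Lagrangian at $y^*$ over admissible policies. Hence $v_2(u)$ equals the Lagrangian at $z^*$. Since $\langle z^*,Kz^*\rangle=-\langle g,z^*\rangle$, the first two claims follow.

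Using the pseudoinverse, $v_2(u)=-\frac12\langle\Pi g,(\Pi K\Pi)^+\Pi g\rangle$. This is quadratic because $g$ is affine in $u$. It is convex because (1.2) is jointly convex in $u$ and the policy. ∎

### 2.2 The Q-SPD Method

Prepend one scalar coordinate to $z$, and let $\Pi$ replace this coordinate by its expectation. Let $e$ be the constant function $(1,0)$. Put $\rho=100R$. For a trial value $\theta\in[-R^2,R^2]$, define

$$
M_\theta(\omega)=\frac14\begin{pmatrix}-2\theta/\rho^2&g(\omega)^\top/\rho\\ g(\omega)/\rho&K(\omega)\end{pmatrix},\qquad S_\theta=\Pi M_\theta\Pi .
$$

We have $\|M_\theta(\omega)\|\le(3+0.02)/4<1$, so $S_\theta$ is a self-adjoint contraction. On two copies of the function space, define the orthogonal operators

$$
U_\theta=\begin{pmatrix}M_\theta&\sqrt{I-M_\theta^2}\\ \sqrt{I-M_\theta^2}&-M_\theta\end{pmatrix},\qquad W_\theta=(2\bar\Pi-I)U_\theta,
$$

where $\bar\Pi=\Pi\oplus0$. The operator $U_\theta$ acts on each scenario separately.

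A unit function $\phi$ is stored as the quantum state with amplitude proportional to $\phi_i(\omega)$ on $|\omega\rangle|i\rangle$. One further qubit selects the copy. The state $\bar e=(e,0)$ is prepared by applying Hadamard gates to the seed qubits.

**Procedure 1.** Test$(\theta,k)$.

1. Prepare $\bar e$ and a control qubit in the state $|+\rangle$.
2. Apply $W_\theta^k$, conditioned on the control qubit.
3. Measure the control qubit in the basis $|\pm\rangle$ and return the sign.

**Algorithm 1.** Q-SPD, with input $u$, accuracy $\epsilon<R^2$ and failure probability $\delta\le1/3$.

1. Set $\theta=0$, $D=R^2$ and $L=\lceil\log_{4/3}(R^2/\epsilon)\rceil$.
2. For $j=L,L-1,\dots,1$:
   - Let $k$ be the largest integer with $k\equiv1\pmod4$ and $k\le2\rho^2/D$.
   - Run Test$(\theta,k)$ independently $\lceil13\ln(2^j/\delta)\rceil$ times. Let $\sigma$ be the majority sign, breaking ties arbitrarily.
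   - Set $\theta\leftarrow\theta+\sigma D/4$ and then $D\leftarrow3D/4$.
3. Return $\theta$.

Let $p_k$ be the Chebyshev polynomial of the first kind of degree $k$.

**Lemma 2.2.** *Test$(\theta,k)$ uses $2k$ queries, and its output has mean $\langle e,p_k(S_\theta)e\rangle$. Each application of $W_\theta$ can be implemented to error $\eta$ with $\operatorname{poly}(n,T,\ell,\log(1/\eta))$ additional gates.*

*Proof.* The output has mean $\langle\bar e,\frac12(W_\theta^k+W_\theta^{-k})\bar e\rangle$. Since $U_\theta$ is an involution, $W_\theta^{-1}=U_\theta(2\bar\Pi-I)$. For $\phi=\Pi\phi$, this gives

$$
\tfrac12(W_\theta+W_\theta^{-1})(\phi,0)=\bar\Pi U_\theta(\phi,0)=(S_\theta\phi,0).
$$

The identity $\frac12(W^k+W^{-k})=p_k(\frac12(W+W^{-1}))$ now gives the mean.

To apply $U_\theta$, query the scenario and reversibly compute a factorization of $U_\theta(\omega)$, a matrix of order $O(nT)$, into two-level operations [18, §4.5]. Apply these to the index and copy registers. Then undo the computation and erase the scenario with a second query.

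To apply $2\bar\Pi-I$, note that averaging over $\omega_s$ projects its register onto the uniform superposition. So apply Hadamard gates to all seed qubits. Flip the sign unless the copy qubit selects the first copy and every register that coordinate $i$ may not depend on is zero. Then apply the Hadamard gates again. This uses no query. ∎

### 2.3 Convergence Analysis of Q-SPD

The next proposition is the key estimate. It uses no spectral gap, and system (2.1) may be singular.

**Proposition 2.1.** *Let Assumption 2.1 hold, and put $\Delta=(v_2(u)-\theta)/(2\rho^2)$. If $k\equiv1\pmod4$ and $k|\Delta|\le1$, then*

$$
\big|\langle e,p_k(S_\theta)e\rangle-\sin(k\arcsin\Delta)\big|\le0.06 .
$$

*Proof.* Let $\psi=(1,z^*/\rho)$, so that $\|\psi-e\|_{L^2}\le0.01$. By (2.1) and Lemma 2.1,

$$
S_\theta\psi=\frac14\Big(\frac{\langle g,z^*\rangle-2\theta}{\rho^2},\ \frac{\Pi(g+Kz^*)}{\rho}\Big)=\Delta e .
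$$

Consequently

$$
\|(S_\theta-\Delta)\psi\|_{L^2}\le0.01|\Delta|. \tag{2.2}
$$

For these $k$, we have $p_k(\lambda)=\sin(k\arcsin\lambda)$ on $[-1,1]$. If $|a|\le\pi/2$ and $|b|\le\pi/6$, then

$$
|\sin a-\sin b|=2\cos\tfrac{a+b}2\,\big|\sin\tfrac{a-b}2\big|\ge|a-b|/\pi .
$$

Since $|\Delta|\le1/2$, it follows that $|p_k(\lambda)-p_k(\Delta)|\le\pi k|\lambda-\Delta|$ on $[-1,1]$. The spectral theorem and (2.2) give

$$
\|(p_k(S_\theta)-p_k(\Delta))\psi\|_{L^2}\le0.01\pi .
$$

The operator on the left has norm at most $2$. Replacing $\psi$ by $e$ therefore adds at most $0.02$. Taking the inner product with $e$ finishes the proof. ∎

**Theorem 2.1.** *Let Assumption 2.1 hold and $\|u\|\le R_1$. With probability at least $1-\delta$, Algorithm 1 returns $\theta$ with $|\theta-v_2(u)|\le\epsilon$. It uses*

$$
O\Big(\frac{R^2}{\epsilon}\log\frac1\delta\Big)
$$

*queries, with an absolute implied constant, and $\operatorname{poly}(n,T,\ell,\log(R^2/(\epsilon\delta)))$ gates per query.*

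*Proof.* Write $v=v_2(u)$. We show that the bound $|v-\theta|\le D$ is maintained. It holds initially by Lemma 2.1. An update replaces $[\theta-D,\theta+D]$ by $[\theta-D/2,\theta+D]$ or by $[\theta-D,\theta+D/2]$. If $|v-\theta|\le D/2$, both intervals contain $v$.

Otherwise $D/2<|v-\theta|\le D$. Since $2\rho^2/D\ge20000$, the choice of $k$ gives $0.49\le k|\Delta|\le1$. Hence $k\arcsin|\Delta|\in[0.49,\pi/2]$, and its sine is at least $0.47$. By Lemma 2.2 and Proposition 2.1, the mean of the test has the sign of $v-\theta$ and magnitude at least $0.4$.

By Hoeffding's inequality, the majority of $m$ tests is wrong with probability at most $\exp(-0.08m)$. In round $j$ this is at most $2^{-j}\delta$. So all rounds succeed with probability at least $1-\delta$, and at the end $D\le\epsilon$.

At the start of round $j$, we have $D>(4/3)^{j-1}\epsilon$. The number of queries is thus

$$
O\Big(\frac{R^2}\epsilon\sum_{j\ge1}(3/4)^j\big(j+\log(1/\delta)\big)\Big)=O\Big(\frac{R^2}{\epsilon}\log\frac1\delta\Big).
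$$

For the gate count, run the algorithm with $\delta/2$. Take $\eta$ in Lemma 2.2 to be $\delta/4$ divided by the number of walk steps. ∎

**Corollary 2.1.** *Under Assumption 2.1, an $\epsilon$-solution of (1.1) can be found with probability at least $2/3$ using $O(n_1^3\log(2n_1)R^2/\epsilon)$ quantum queries and one deterministic convex program over $X_1$. If $R^2/\epsilon\ge32$, every quantum algorithm needs $\Omega(R^2/\epsilon)$ queries, even for $T=2$ and $n_1=1$.*

*Proof.* We may assume $R_1>0$. Write $v_2(R_1w)=a+b^\top w+w^\top Pw$ for $\|w\|\le1$. Estimate this function to accuracy $\eta=\epsilon/(40n_1)$ at the $O(n_1^2)$ points $0$, $\pm e_i$ and $(e_i+e_j)/2$, with total failure probability at most $1/3$.

Interpolation recovers $a$ and each $b_i$ within $\eta$, each $P_{ii}$ within $2\eta$, and each $P_{ij}$ within $8\eta$. Project the estimate of $P$ onto the positive semidefinite cone, which does not increase its Frobenius error. The resulting convex quadratic $\hat v$ is within $10n_1\eta=\epsilon/4$ of $v_2$ on the ball. Any $\epsilon/2$-minimizer of $f_1+\hat v$ over $X_1$ is an $\epsilon$-solution.

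For the lower bound, take $X_1=[-R/2,R/2]$, $f_1=0$, the constraint $x_2=x_1$, and the cost $c_2x_2$ with $c_2=\pm R/2$. Then $y_2=-c_2$, and Assumption 2.1 holds with $R_1=R/2$. Let $\mathbb Ec_2=\pm\gamma R/2$, where $\gamma$ is a power of two in $[8\epsilon/R^2,16\epsilon/R^2)$. The sign of an $\epsilon$-solution determines the sign of $\mathbb Ec_2$. By [19], deciding whether a bit string has a fraction $(1+\gamma)/2$ or $(1-\gamma)/2$ of ones takes $\Omega(1/\gamma)$ quantum queries. ∎

### 2.4 A Sufficient Condition for Bounded Primal–Dual Solutions

Consider mean–variance stage costs as in [5], with short sales allowed and a quadratic charge on turnover. The stage cost is

$$
\tfrac12w_t^\top\Sigma_tw_t-r_t^\top w_t+\tfrac12d_t^\top\Lambda_td_t,
$$

and the constraints are $d_t=w_t-w_{t-1}$ and $\mathbf 1^\top w_t=1$.

**Proposition 2.2.** *Suppose $\mu I\preceq\Sigma_t\preceq I$ with $\mu>0$, $0\preceq\Lambda_t\preceq I$ and $\|r_t\|\le1$. After scaling the constraints, Assumption 2.1 holds with $R_1=1$ and $R=O(\sqrt T/\mu)$.*

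*Proof.* Halve the first constraint. Scale the second so that its coefficient vector $a$ has norm in $[1/4,1/2]$. An optimal policy exists by strong convexity in $w$, and multipliers exist because the constraints are linear.

The equally weighted policy has cost $O(T)$. Any policy has cost at least $\frac\mu2\|w\|_{L^2}^2-\sqrt T\|w\|_{L^2}$. So the optimal $w$ and $d$ have $L^2$ norm $O(\sqrt T/\mu)$. Stationarity gives the multipliers of the two constraints as

$$
y_t'=2\Lambda_td_t,\qquad y_t''a=r_t-\Sigma_tw_t-\Lambda_td_t+\mathbb E[\Lambda_{t+1}d_{t+1}\mid\omega_{[t]}],
$$

with $d_{T+1}=0$. They therefore satisfy a bound of the same order. ∎

Q-SPD thus evaluates this model with $O(T/(\mu^2\epsilon))$ queries, whatever the dependence among returns, covariances and trading costs.

## 3 The Scenario Complexity of Classical Algorithms

Both lower bounds in this section rest on one random labeling of a tree. A single level of it is a finite-field version of the extremal Forrelation instances of Girish and Servedio [20]. We iterate it in the manner of recursive Fourier sampling [21].

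### 3.1 A Tree of Hidden Signs

Let $q\ge4$ be a power of four, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $a,b\in\mathbb F_q^2$, put $F_{ab}=\chi(a_1b_2+a_2b_1)/q$. This matrix is symmetric, and $F^2=I$ by orthogonality of characters. On the index set $\mathcal I=\{0,1\}\times\mathbb F_q^2$, define

$$
G=\begin{pmatrix}0&F\\F&0\end{pmatrix},\qquad P_\pm=\tfrac12(I\pm G).
$$

The matrices $P_\pm$ are complementary orthogonal projections.

Consider the tree of words over $\mathcal I$ of length at most $h$. The root has a uniform sign $s_\emptyset$. Each internal node $\alpha$ has a uniform *key* $(\kappa,\lambda)\in\mathbb F_q^2$ and uniform *masks* $m_\alpha(\zeta)\in\{\pm1\}$ for $\zeta\in\mathbb F_q$. All of these are independent. For $i=(j,a_1,a_2)\in\mathcal I$, set

$$
H_\alpha(i)=a_2+\kappa a_1+j\lambda,\qquad \varphi_\alpha(i)=\chi\big(a_1(a_2+\kappa a_1+\lambda)\big),
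$$

$$
s_{\alpha i}=s_\alpha^{\,j}\,\varphi_\alpha(i)\,m_\alpha(H_\alpha(i)). \tag{3.1}
$$

Write $\mathbf s_\alpha=(s_{\alpha i})_{i\in\mathcal I}$ for the vector of signs of the children of $\alpha$.

**Lemma 3.1.** *At every internal node, $G\mathbf s_\alpha=s_\alpha\mathbf s_\alpha$.*

*Proof.* Let $f$ be the half of $\mathbf s_\alpha$ with $j=0$. Substituting $\zeta=a_2+\kappa a_1$ and using characteristic two,

$$
(Ff)(b)=\frac1q\sum_\zeta m_\alpha(\zeta)\chi(\zeta b_1)\sum_{a_1}\chi\big(a_1(b_2+\kappa b_1+\lambda+\zeta)\big).
$$

Only $\zeta=b_2+\kappa b_1+\lambda$ contributes. Comparing with (3.1) gives $\mathbf s_\alpha=(f,s_\alpha Ff)$. The claim follows from $F^2=I$. ∎

**Lemma 3.2.** *A classical algorithm that reads at most $N$ leaf signs and outputs $s_\emptyset$ with probability at least $2/3$ has $N\ge\frac13(\sqrt q/2)^h$.*

The proof is in Appendix A. The next lemma turns a gap in the recourse cost into a gap in the first-stage decision.

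**Lemma 3.3.** *Let $\tau>0$, $X_1=[-1,0]$, $f_1(u)=\tau u/4$ and $v_2(u)=pu^2/2$. Suppose that either $0\le p\le\tau/16$ or $p\ge\tau$. Then every $\tau/64$-solution determines which case holds.*

*Proof.* In terms of $w=|u|$, the objective is $\Phi(w)=pw^2/2-\tau w/4$. In the first case, $\Phi(1)\le-7\tau/32$, whereas $\Phi(w)\ge-\tau/8$ for $w\le1/2$. In the second case, $\Phi(w)-\Phi(1/4)\ge\tau(w-1/4)^2/2\ge\tau/32$ for $w\ge1/2$. It therefore suffices to compare $w$ with $1/2$. ∎

### 3.2 An Exponential Separation

**Theorem 3.1.**

*(a) For every even $T\ge6$, there is a family of instances satisfying Assumption 2.1 with $n_1=1$ and $R^2=9T$ on which finding a $1/64$-solution takes at least $2^{T/2}/24$ classical queries. Q-SPD needs $O(T)$ queries.*

*(b) For fixed $n_1$ and large $R^2/\epsilon$, the classical scenario complexity of the class defined by Assumption 2.1 is $2^{\Theta(R^2/\epsilon)}$.*

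*Proof.* (a) Take $h=1$ and $q=2^{T-4}$, and write $\mathbf s=\mathbf s_\emptyset$. The decisions are $x_t=(u_t,\pi_t)$ for $2\le t<T$, and $x_T=u_T$. We require $u_2=u$ and $u_t=u_{t-1}$ for $3\le t<T$. The vector $\pi_2\in\mathbb R^{\mathcal I}$ is free. The remaining constraints are as follows.

- At stage $3$, the seed selects one of the two halves of $\mathcal I$. The vector $\pi_3$ is the restriction of $P_+\pi_2$ to that half.
- At each stage $4\le t<T$, the seed selects one of four equal blocks of the remaining indices. The vector $\pi_t$ is twice the restriction of $\pi_{t-1}$ to that block.
- At stage $T$ a single index $i$ remains, and $u_T=u_{T-1}+s_i\pi_{T-1}$.

The only recourse cost is $u_T^2/2$. All constraints are halved, so Assumption 2.1(i) holds. Note that $u_T=u+qs_i(P_+\pi_2)_i$.

If $s_\emptyset=1$, then $P_+\mathbf s=\mathbf s$. The choice $\pi_2=-u\mathbf s/q$ gives $u_T=0$. It is optimal with zero multipliers, and $\|x_t\|^2\le3u^2$.

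If $s_\emptyset=-1$, take $\pi_t=0$ and $u_t=u$. Give each constraint defining a $u_t$ the multiplier $-2u$. Give the constraint defining $\pi_t$ the multiplier $-2u\,\mathbf s^{(t)}/\|\mathbf s^{(t)}\|$, where $\mathbf s^{(t)}$ is the restriction of $\mathbf s$ to the indices remaining at stage $t$. Stationarity in the $u_t$ and in $\pi_{T-1}$ is immediate. For $3\le t<T-1$, it follows from $\|\mathbf s^{(t)}\|=2\|\mathbf s^{(t+1)}\|$. In $\pi_2$, it reduces to $P_+\mathbf s=0$. This policy is thus optimal, and $v_2(u)=u^2/2$.

In both cases $\|z^*\|_{L^2}^2\le9Tu^2$. Choose the first stage as in Lemma 3.3 with $\tau=1$. A query reveals at most one leaf sign, so Lemma 3.2 gives the lower bound $\sqrt q/6=2^{T/2}/24$. Corollary 2.1 gives the quantum bound.

(b) For the lower bound, take the largest even $T$ with $576T\le R^2/\epsilon$ and rescale the instance in (a). Scaling the decisions by $c$ scales $R$ by $c$ and the accuracy by $c^2$.

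For the upper bound, we simulate Algorithm 1 by recursive sampling, in the spirit of [7, 8]. Let $\phi^j=S_\theta^je$. Write $\phi_0^j$ for its scalar coordinate, and $\phi_t^j$ and $g_t$ for the stage-$t$ primal–dual blocks of $\phi^j$ and $g$. We construct unbiased estimates of these blocks at any given history.

The block $\phi_t^{j+1}$ is a sum of four terms. They are linear in $\phi_0^j$, $\phi_{t-1}^j$, $\phi_t^j$ and, under a conditional expectation, $\phi_{t+1}^j$. Estimate it by drawing one continuation of the seed and making four recursive calls. The scalar coordinate is

$$
\phi_0^{j+1}=-\frac{\theta}{2\rho^2}\phi_0^j+\frac1{4\rho}\,\mathbb E\sum_tg_t^\top\phi_t^j .
$$

To estimate the sum, draw a seed, select $t$ with probability $\|g_t\|^2/\|g\|^2$, and divide the estimated term by that probability. Use zero if $g=0$.

Let $V_j^2$ be the sum of the second moments of all level-$j$ estimates, averaged over histories. Each of the six kinds of terms has total $L^2$ norm at most $V_j$, so $V_j\le6^j$. One estimate costs at most $4^j$ queries.

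The absolute values of the coefficients of $p_k$ sum to at most $3^k$. Averaging therefore estimates $\langle e,p_k(S_\theta)e\rangle$ within $0.2$, with probability at least $0.7$, using $2^{O(k)}$ queries. The sign of this estimate can replace Test$(\theta,k)$ in Theorem 2.1 and Corollary 2.1. Finally, $k=O(R^2/\epsilon)$ for fixed $n_1$. ∎

### 3.3 Mean–Variance Portfolio Model

Let $u_t$ be wealth minus a fixed target, $\pi_t$ the positions in the risky assets, and $r_t$ their returns. The interest rate is zero. Consider

$$
v_2(u)=\min\big\{\tfrac12\mathbb E[u_T^2]:\ u_2=u,\ \ u_t=u_{t-1}+r_t^\top\pi_{t-1}\ (3\le t\le T)\big\}. \tag{3.2}
$$

Varying the target in this problem traces the dynamic mean–variance frontier [1]. The first stage chooses the initial capital at a linear cost. The market below imitates the composition of span programs [22].

**Theorem 3.2.** *Let $N=2^h$ with $h\ge1$. There is a family of arbitrage-free instances of (3.2) satisfying Assumption 2.1, with $T=h+3$, $N^{O(1)}$ assets and $R^2/\epsilon=N^{O(1)}$, on which every classical algorithm needs at least $\frac13N^{\log_2N}$ queries to find an $\epsilon$-solution. Q-SPD finds one with $N^{O(1)}$ queries and gates.*

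*Proof.* Take $q=4^{h+1}$ and index the assets by $\mathcal I$. Set $\sigma_2=+1$. For $3\le t\le h+2$, the seed selects $(i_t,\sigma_t)$ uniformly from $\mathcal I\times\{\pm1\}$, and

$$
r_t=\sigma_tP_{\sigma_{t-1}}e_{i_t}.
$$

For $2\le t\le h+2$, a stage-$t$ history determines the node $\alpha=i_3\cdots i_t$. Call the history *matched* if $\sigma_t=s_\alpha$.

In the last period, one fixed asset returns $\pm1$ and the others return zero. The return $-1$ has probability $\eta=4^{-h-3}$ after a matched history and $1/2$ otherwise. At every history the support of the next return is symmetric about zero, so there is no arbitrage.

We claim that the cost-to-go at stage $t$ is $a_tu_t^2/2$ at matched histories and $a_t'u_t^2/2$ at the others. Minimizing over the last position gives $a_{h+2}=4\eta(1-\eta)$ and $a'_{h+2}=1$.

For $t\le h+1$, write $a=a_{t+1}$, $a'=a'_{t+1}$ and $d=P_{\sigma_t}\pi_t$. Twice the expected cost-to-go is

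$$
\frac1{2|\mathcal I|}\sum_{i\in\mathcal I}\Big[a(u_t+s_{\alpha i}d_i)^2+a'(u_t-s_{\alpha i}d_i)^2\Big].
$$

At a matched history, Lemma 3.1 places $\mathbf s_\alpha$ in the range of $P_{\sigma_t}$. The choice $\pi_t=d=\frac{a'-a}{a'+a}u_t\mathbf s_\alpha$ then minimizes every summand. At any other history, $d\perp\mathbf s_\alpha$. The linear terms cancel and $\pi_t=0$ is optimal. This proves the claim, with

$$
a_t=\frac{2aa'}{a+a'}\le2a,\qquad a_t'=\frac{a+a'}2\ge\frac{a'}2 .
$$

Hence $a_2\le2^{-h}/16$ and $a_2'\ge2^{-h}$. The stage-2 history is matched exactly when $s_\emptyset=1$.

Next we check Assumption 2.1 with $R_1=1$. Halve the constraints, and note that $\|r_t\|\le1$. Under the optimal policy, $|u_t|$ at most doubles in each period. Thus $|u_t|\le2^{h+1}$ and $\|\pi_t\|^2\le2q^24^h$ on every path.

Put $y_t=-2\mathbb E[u_T\mid\omega_{[t]}]$. These multipliers satisfy stationarity in the $u_t$ by construction. Stationarity in $\pi_t$ is the condition $\mathbb E[u_Tr_{t+1}\mid\omega_{[t]}]=0$, which holds because the unconstrained positions are optimal. So $R=2^{h+1}q\sqrt T$ suffices.

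Use Lemma 3.3 with $\tau=2^{-h}$ and $\epsilon=\tau/64$. Each query reveals at most one leaf sign. Lemma 3.2 gives the lower bound $\frac13(\sqrt q/2)^h=\frac132^{h^2}$. Theorem 2.1 and Corollary 2.1 give the quantum bound. ∎

## 4 Limited Memory and Inequality Constraints

### 4.1 Policies with a Lookback Window

The bounds of Section 3 treat the simulator as a black box. We now give the algorithm the simulator's code, and restrict each decision to the last $m$ observations. That is, $J_t=\{s\ge2:t-m<s\le t\}$.

The *window problem* takes as input a Boolean circuit for the simulator, a rational $\theta$, and the integers $T,n,m,R,1/\epsilon$ in unary. It is promised that Assumption 2.1 holds with $R_1=0$ and that $|v_2(0)-\theta|\ge\epsilon$. The task is to decide whether $v_2(0)>\theta$.

**Theorem 4.1.** *The window problem is complete for promise-BQP. Hardness holds with four variables and one random bit per stage, and with data $\xi_t$ that depend only on the current window.*

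Hence a polynomial-time classical algorithm for this problem would simulate every polynomial-time quantum decision algorithm. Encoding a circuit in a linear system follows [23]. Here the observation window serves as the quantum register.

*Proof.* Membership follows from Theorem 2.1.

For hardness, recall that Hadamard, NOT, controlled-NOT and Toffoli gates suffice for BQP [24]. Run such a circuit, copy its output to a new qubit, and run the circuit backward. The all-zero diagonal entry of the result is the rejection probability. After conjugating by Hadamard gates, it is thus BQP-hard to decide whether $\langle+|C|+\rangle\ge2/3$ or $\le1/3$ for a circuit $C$ on $m\ge2$ qubits.

Each gate applies to one target qubit a $2\times2$ orthogonal matrix determined by the other qubits. Replace the Hadamard matrices by nearby rational orthogonal ones, changing the amplitude by at most $1/12$. Insert identity gates so that, with the gates numbered $t=m+2,\dots,T$, gate $t$ targets qubit $t\bmod m$.

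Let each $\omega_t$ be one bit. For $t\ge m+1$, identify a function of the window $\omega_{J_t}$ isometrically with an $m$-qubit vector, reading $\omega_s$ as the value of qubit $s\bmod m$. The constant function $1$ corresponds to $|+\rangle$. From stage $t-1$ to stage $t$, only the bit representing the target of gate $t$ changes, from $\omega_{t-m}$ to $\omega_t$. The matrix $V_t$ of that gate is a function of the $m-1$ *shared* bits.

Stages up to $m$ have zero data. For later stages, let $x_t=(\alpha_t,\beta_t)\in\mathbb R^2\times\mathbb R^2$, with entries indexed by $\{0,1\}$. Abbreviate $\gamma_t=\beta_t(\omega_{t-m+1})$. We minimize $\mathbb E\gamma_T$ subject to $\gamma_{m+1}=1$ and

$$
\alpha_t=\beta_{t-1},\qquad \gamma_t=(V_t\alpha_t)(\omega_t)\qquad(m+2\le t\le T). \tag{4.1}
$$

The first equation forces $\alpha_t$ and $\beta_{t-1}$ to depend only on the shared bits. Their entries are then the values of $\gamma_{t-1}$ at $\omega_{t-m}=0$ and $1$. So the second equation says that $\gamma_t$ is gate $t$ applied to $\gamma_{t-1}$. Conversely, the successive states of the circuit define a feasible policy with $\mathbb E\|x_t\|^2\le4$. Therefore $v_2(0)=\langle+|C|+\rangle$.

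It remains to bound the multipliers. Let $\lambda_T=1$, and let $\lambda_{t-1}$ be the transpose of gate $t$ applied to $\lambda_t$. Then $\mathbb E\lambda_t^2=1$. The vectors $\lambda_tV_t^\top e_{\omega_t}$ and $\lambda_{t-1}e_{\omega_{t-m}}$ have the same conditional mean $\nu_t$ given the shared bits. Put

$$
\mu_t=\lambda_tV_t^\top e_{\omega_t}+\lambda_{t-1}e_{\omega_{t-m}}-\nu_t .
$$

Then $\mathbb E\|\mu_t\|^2\le2$, and

$$
\mathbb E[\mu_t\mid\omega_{J_t}]=\lambda_tV_t^\top e_{\omega_t},\qquad \mathbb E[\mu_t\mid\omega_{J_{t-1}}]=\lambda_{t-1}e_{\omega_{t-m}}.
$$

Give the constraints defining $\alpha_t$ and $\gamma_t$ the multipliers $-\mu_t$ and $-\lambda_t$. The two identities above are the stationarity conditions in $\alpha_t$ and $\beta_{t-1}$, and $\lambda_T=1$ is the condition in $\beta_T$. After halving the constraints, Assumption 2.1 holds with $R=\lceil4\sqrt T\rceil$. Take $\theta=1/2$ and $\epsilon=1/12$. ∎

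### 4.2 Nonnegativity Constraints

We return to full recall. The following construction borrows the line test from the sum-check protocol [25] and combines it with recursive Shamir secret sharing [26].

**Theorem 4.2.** *Add the constraints $x_t\ge0$ to (1.2). For every $T\ge3$, there is a family of linear instances with $n=O(T^2)$, whose data, optimal decisions and multipliers are bounded by a polynomial in $T$, on which estimating the optimal value within $1/4$ takes at least $2^{T-3}$ quantum queries.*

*Proof.* Let $q\in[4T,8T)$ be a power of two. Label the tree of words over $\mathbb F_q$ of length at most $T-2$ as follows. The root has a label $s_\emptyset\in\{0,1\}$. The children of $\alpha$ have labels $s_{\alpha i}=a_\alpha+is_\alpha$, where the $a_\alpha\in\mathbb F_q$ are independent and uniform.

For $t\ge3$, the seed selects a uniform $i_t\in\mathbb F_q$. The decision $x_t\ge0$ is indexed by $(s,a)\in\mathbb F_q^2$, and the constraints are

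$$
\sum_ax_2(s,a)=\mathbf 1_{\{s=0\}},\qquad \sum_ax_t(s,a)=\sum_{a'+i_ts'=s}x_{t-1}(s',a')\quad(t\ge3).
$$

The cost is $-\sum_ax_T(s_{i_3\cdots i_T},a)$. Every feasible $x_t$ is a probability vector.

At node $\alpha$, mass placed at $(s_\alpha,a_\alpha)$ moves to the correct label at every child. Mass placed at $(s,a)$ with $s\ne s_\alpha$ does so at exactly one child. By backward induction, a unit of mass arriving at $s$ in stage $t$ has cost-to-go $-p_t(s)$. Here $p_t(s)=1$ for the correct label, and $p_t(s)=1-(1-1/q)^{T-t}$ otherwise.

The vectors $p_t$ are optimal multipliers, and all reduced costs lie in $[0,1]$. Dividing the constraints by $q$ enforces Assumption 2.1(i) and keeps the multipliers polynomially bounded. The optimal value is $-1$ if $s_\emptyset=0$, and at least $-1/4$ otherwise.

We claim that, below a node of height $j$, the joint law of any fewer than $2^j$ leaf labels does not depend on the label of that node. This is trivial for $j=0$. For $j\ge1$, at most one child has $2^{j-1}$ or more of these leaves below it. That child's label is uniform. By induction, the leaves below the other children are independent of all the children's labels. Since the subtrees are conditionally independent given those labels, the claim follows.

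The acceptance probability of a $k$-query quantum algorithm is a sum of functions, each depending on at most $2k$ oracle values [27]. Each oracle value here involves one leaf label. If $2k<2^{T-2}$, the average acceptance probability is therefore the same for both root labels. ∎

## 5 Conclusions

For quadratic stage costs and equality linking constraints, the exponential cost of sampling a scenario tree is unavoidable classically and disappears on a quantum computer. With a fixed number of first-stage variables, the two scenario complexities are $2^{\Theta(R^2/\epsilon)}$ and $\Theta(R^2/\epsilon)$. These are worst-case statements for a fault-tolerant machine, and the constants have not been optimized.

Two questions remain open. The first is the optimal dependence on $n_1$ in Corollary 2.1. The second is whether structured inequalities, such as the turnover limits in [5], escape the lower bound of Theorem 4.2.

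## References

[1] D. Li and W.-L. Ng. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Math. Finance* 10, 2000.

[2] N. Gârleanu and L. H. Pedersen. Dynamic trading with predictable returns and transaction costs. *J. Finance* 68, 2013.

[3] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[4] G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Math. Program.* 187, 2021.

[5] B. Zhou, Z. Guo, H. Sun and Q. Deng. An accelerated dynamic stochastic primal–dual method for multi-stage stochastic optimization. arXiv preprint, November 2026.

[6] B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[7] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

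[8] S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[9] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[10] Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

[11] C. Rotello et al. Calculating the expected value function of a two-stage stochastic optimization program with a quantum algorithm. arXiv:2402.15029.

[12] D. Sutter, G. Nannicini, T. Sutter and S. Woerner. Quantum speedups for convex dynamic programming. arXiv:2011.11654.

[13] X. Huang et al. Quantum algorithms for optimal control: large-scale finite-horizon linear-quadratic regulation. arXiv:2610.26843.

[14] R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16, 1991.

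[15] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

[16] G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization. *Quantum* 3, 2019.

[17] A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.

[18] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[19] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[20] U. Girish and R. A. Servedio. Forrelation is extremally hard. arXiv:2508.02514.

[21] E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.* 26, 1997.

[22] B. W. Reichardt. Span programs and quantum query complexity. *FOCS*, 2009.

[23] A. W. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 2009.

[24] Y. Shi. Both Toffoli and controlled-NOT need little help to do universal quantum computing. *Quantum Inf. Comput.* 3, 2003.

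[25] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[26] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

[27] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.

[28] D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

## A Deferred Proof of Lemma 3.2

We postpone looking at a node's sign until it is needed, as in the composition argument of [28]. By averaging, we may assume that the algorithm is a deterministic decision tree of depth at most $N$.

**Opening nodes.** Whenever the algorithm requests a leaf, we *open* it. Opening a node that is already open does nothing. Opening the root reads $s_\emptyset$. To open a new node $\alpha i$, we distinguish two cases.

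- If no open sibling $\alpha i'$ has $H_\alpha(i')=H_\alpha(i)$, call $\alpha i$ *fresh* and read its sign.
- Otherwise there is a *collision at $\alpha$*. Open $\alpha$, and use (3.1) to compute $s_{\alpha i}=s_{\alpha i'}s_\alpha^{\,j+j'}\varphi_\alpha(i)\varphi_\alpha(i')$. Here $j$ and $j'$ are the first components of $i$ and $i'$.

**Fresh signs are fair coins.** Condition on the root sign and all keys. By (3.1), the sign of $\alpha i$ is its own mask $m_\alpha(H_\alpha(i))$ times a function of masks nearer the root. Any fixed collection of nodes with distinct own masks therefore has independent uniform signs. To see this, list the nodes by nondecreasing depth, so that no node's mask occurs in an earlier sign.

Fresh nodes have distinct own masks, and the run so far is determined by the fresh signs read so far. Hence each new fresh sign is uniform given the past. Without changing the law of the run, we may take the fresh signs from a table of fair coins that is independent of the keys and of $s_\emptyset$.

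In this version, the run does not depend on $s_\emptyset$ until the root is opened. Success with probability $2/3$ thus requires

$$
\Pr(\text{the root is opened})\ge1/3. \tag{A.1}
$$

**Collisions are rare.** Fix an internal node $\alpha$. For $i\ne i'$, the difference $H_\alpha(i)-H_\alpha(i')$ is either uniform or a nonzero constant. It therefore vanishes with probability at most $1/q$.

Condition on everything except the key of $\alpha$. Consider the modified run in which every child of $\alpha$ is treated as fresh. This run does not use the key, so it opens a fixed list of $r$ children of $\alpha$. The true run agrees with it until the first collision at $\alpha$, and only such a collision can open $\alpha$.

Put $k=\min\{r,\sqrt q\}$. Then

$$
\Pr(\alpha\text{ is opened})\le\min\{1,r^2/(2q)\}\le k/\sqrt q .
$$

With probability at least $1/2$, there is no collision among the first $k$ children on the list. So the true run opens at least $k/2$ children of $\alpha$ in expectation. Removing the conditioning gives

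$$
\Pr(\alpha\text{ is opened})\le\frac2{\sqrt q}\,\mathbb E[\text{number of opened children of }\alpha].
$$

Let $N_d$ be the expected number of opened nodes at depth $d$. Summing over the nodes at that depth gives $N_d\le(2/\sqrt q)N_{d+1}$. Since $N_h\le N$, inequality (A.1) yields $1/3\le(2/\sqrt q)^hN$. ∎
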